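\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb{H}}

\title{\bfseries On the Convergence of the Generalized\\
Forward-Reflected-Backward Method: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Soe, Vetrivel and Yao: the generalized
forward--reflected--backward (GFRB) method with Hoai's non-decreasing step-size
rule converges weakly to a solution of a monotone inclusion in a real Hilbert
space. We first absorb the inertial term and both reflection terms into one
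auxiliary sequence. Monotonicity then yields an inequality whose coefficients do
not depend on the parameters of the method. Summing this inequality replaces the
construction of a Lyapunov function. The proof covers the entire parameter range
of the original theorem and includes the analysis of the step-size rule.
\end{abstract}

\section{Introduction}
This paper concerns the following monotone inclusion problem in a real Hilbert
space $\HH$:
\begin{equation}\label{main}
  \text{find } x\in\HH \text{ with } 0\in(A+B)(x).
\end{equation}
Our standing assumptions are that $A:\HH\rightrightarrows\HH$ is maximally
monotone, that $B:\HH\to\HH$ is monotone and $L$-Lipschitz for some $L>0$, and
that $S:=(A+B)^{-1}(0)$ is nonempty. They do not suffice for the
\emph{forward--backward} method \cite{LM}, whose usual analysis needs $B$ to be
cocoercive. Tseng's \emph{forward--backward--forward} method \cite{Tseng} does
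without cocoercivity, at the price of a second evaluation of $B$ in each
iteration. Malitsky and Tam \cite{MT} saved this evaluation with the
\emph{forward--reflected--backward} (FRB) method
\[
  x_{k+1}=J_{\lambda A}\bigl(x_k-2\lambda Bx_k+\lambda Bx_{k-1}\bigr),
  \qquad J_{\lambda A}:=(I+\lambda A)^{-1},
\]
which converges weakly for $0<\lambda<\frac1{2L}$. An inertial parameter
$\alpha\in[0,1)$ and a second reflection with weight $\delta\in\mathbb{R}$ lead
to the \emph{generalized forward--reflected--backward} (GFRB) method
\begin{equation}\label{GFRB}
  x_{k+1}=J_{\lambda A}\bigl((1-\alpha)x_k+\alpha x_{k-1}-\lambda(\delta+2)Bx_k
  +\lambda(2\delta+1)Bx_{k-1}-\lambda\delta Bx_{k-2}\bigr).
\end{equation}
It goes back to work of Dung (see \cite[Section~1]{SVY} and reference~10 there)
and converges weakly for $0<\lambda<\frac{1-\alpha}{2L(1+|\delta|)}$.

These step-size bounds involve $L$, which is often unknown. One remedy is a
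linesearch \cite{MT}. Another is an explicit rule based on the last two
iterates, such as that of Hoai \cite{Hoai} for mixed variational inequalities;
see \cite{OTL} for a more recent rule of a different kind. Soe, Vetrivel and Yao
combined Hoai's rule with GFRB, and their main theorem \cite[Theorem~3.3]{SVY}
asserts weak convergence of the resulting algorithm. Their proof, the only one
we know of, extends the Lyapunov analysis of \cite{MT}. It uses a function with
six terms, two of them inner products of indefinite sign. One series of
estimates shows that this function eventually decreases, and a second shows that
it is eventually nonnegative. The convergence of the step-sizes is quoted from
\cite{Hoai}.

The earlier argument closest to ours, and the simplest we know for the case
$\delta=0$, is due to Morin, Banert and Giselsson \cite{MBG}. They treat FRB
with inertia, for step-sizes bounded in terms of $L$, by measuring the distance
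to a solution from a \emph{corrected iterate}. We borrow this idea and the
identity \eqref{eq:four} from \cite[Lemma~3.1]{MBG}, and the rescaling by
$1+\alpha$ from \cite[Corollary~4.1]{MBG}. Two-sequence forms of FRB are also
discussed in \cite[Section~5]{TD}. The Lyapunov function of \cite{MBG} requires
each correction to be bounded by a multiple of the latest displacement
$\|x_k-x_{k-1}\|$. No such bound is available when $\delta\ne0$. Our observation
is that a bound between the sums of squares is enough, and that it makes the
Lyapunov function unnecessary.

This paper contributes the following.
\begin{itemize}
  \item We show that the second reflection of GFRB can also be absorbed into a
  corrected iterate, for arbitrary positive step-sizes. One use of monotonicity
  then gives the only inequality between consecutive iterates that we need
  (Lemma~\ref{lem:key}).
  \item We deduce \cite[Theorem~3.3]{SVY} at full strength by summing this
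  inequality and using the triangle inequality in $\ell^2$
  (Theorem~\ref{thm:main}). There are no weights to choose, and the upper bound
  on the step-size parameters is used once.
  \item We prove all auxiliary statements. In particular, neither Hoai's
  step-size lemma nor the maximal monotonicity of $A+B$ is quoted.
\end{itemize}

\section{Preliminaries}
We call $T:\HH\rightrightarrows\HH$ \emph{monotone} if
$\langle v-w,x-y\rangle\ge0$ whenever $v\in Tx$ and $w\in Ty$, and
\emph{maximally monotone} if, in addition, no monotone operator has a strictly
larger graph. Clearly $A+B$ is monotone. We use two textbook facts \cite{BC}.
First, bounded sequences in $\HH$ have weakly convergent subsequences, whose
limits we call \emph{weak cluster points}. Second, by Minty's theorem,
$J_{\lambda A}$ is single-valued and defined on all of $\HH$ for every
$\lambda>0$. By definition, $y=J_{\lambda A}(x)$ means $x-y\in\lambda Ay$.

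The next lemma is the standard last step in proofs of weak convergence, and its
uniqueness argument is that of Opial \cite{Opial}. We prove it for completeness.

\begin{lemma}\label{lem:weak}
Let $v_k\in(A+B)(x_k)$ with $\|v_k\|\to0$, and suppose that $(\|x_k-p\|)$
converges for every $p\in S$. Then $(x_k)$ converges weakly to a point of $S$.
\end{lemma}

\begin{proof}
Since $S\neq\varnothing$, the sequence $(x_k)$ is bounded. Let $\bar x$ be a
weak cluster point, fix $0<t<1/L$, and put $y:=J_{tA}(\bar x-tB\bar x)$. Then
$w:=(\bar x-y)/t-B\bar x+By$ lies in $(A+B)(y)$. Passing to the limit along a
subsequence in $\langle v_k-w,x_k-y\rangle\ge0$ gives
\[
  0\ge\langle w,\bar x-y\rangle\ge(1/t-L)\|\bar x-y\|^2 .
\]
Hence $y=\bar x$ and $w=0$, so $\bar x\in S$. If $p$ and $p'$ are weak cluster
points, it follows that
$2\langle x_k,p-p'\rangle=\|x_k-p'\|^2-\|x_k-p\|^2+\|p\|^2-\|p'\|^2$ converges.
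Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. A bounded
sequence with only one weak cluster point converges weakly to it.
\end{proof}

\section{Convergence of GFRB with non-decreasing step-sizes}
Algorithm~\ref{alg} is \cite[Algorithm~1]{SVY}. There the bound on $c_2$ is
written as $c_2<\frac{1-\varepsilon-\alpha}{2|\delta|+2}$ for some
$\varepsilon>0$, which is equivalent to the bound in \eqref{eq:par}.

\begin{algorithm}[H]
\caption{GFRB with Hoai's step-size rule for \eqref{main}}\label{alg}
\small
\begin{algorithmic}[1]
\State \textbf{Initialize:} Take $x_{-1},x_0,x_1\in\HH$,
$\lambda_{-1},\lambda_0>0$, $\alpha\in[0,1)$, $\delta\in\mathbb{R}$, a summable
sequence $(\gamma_k)_{k\ge0}$ in $[0,\infty)$, and constants
\begin{equation}\label{eq:par}
  0<c_1<c_2<\frac{1-\alpha}{2(1+|\delta|)}.
\end{equation}
\For{$k=1,2,\dots$}
\State \textbf{Step-size update:}
\begin{equation}\label{eq:step}
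  \lambda_k=\begin{cases}
    \dfrac{c_1\|x_k-x_{k-1}\|}{\|Bx_k-Bx_{k-1}\|}
      &\text{if }\lambda_{k-1}\|Bx_k-Bx_{k-1}\|>c_2\|x_k-x_{k-1}\|,\\[8pt]
    (1+\gamma_{k-1})\lambda_{k-1}&\text{otherwise.}
  \end{cases}
\end{equation}
\State \textbf{Compute:}
\begin{equation}\label{eq:iter}
\begin{aligned}
  x_{k+1}=J_{\lambda_kA}\bigl(&(1-\alpha)x_k+\alpha x_{k-1}-\lambda_kBx_k\\
  &-(1+\delta)\lambda_{k-1}(Bx_k-Bx_{k-1})
   +\delta\lambda_{k-2}(Bx_{k-1}-Bx_{k-2})\bigr).
\end{aligned}
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

For $k\ge0$, denote the displacements and the reflection terms by
\[
  d_k:=x_k-x_{k-1},\qquad e_k:=\lambda_{k-1}(Bx_k-Bx_{k-1}).
\]
We need two properties of the rule \eqref{eq:step}. Both are implicit in
\cite[Lemma~3.2]{Hoai}, and both follow from a direct count.

\begin{lemma}\label{lem:step}
In Algorithm~\ref{alg}, $\inf_k\lambda_k>0$, and $\|e_k\|\le c_2\|d_k\|$ for all
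but finitely many $k$.
\end{lemma}

\begin{proof}
Call $k\ge1$ a \emph{reset} if $\|e_k\|>c_2\|d_k\|$, which is the first case of
\eqref{eq:step}. At a reset, $c_1/L\le\lambda_k\le(c_1/c_2)\lambda_{k-1}$. At
any other index, $\lambda_{k-1}\le\lambda_k\le\exp(\gamma_{k-1})\lambda_{k-1}$.
If $N_k$ is the number of resets among $1,\dots,k$, induction gives
\[
  0<\min\{\lambda_0,c_1/L\}\le\lambda_k
  \le\lambda_0\,(c_1/c_2)^{N_k}\exp\Bigl(\sum_{j\ge0}\gamma_j\Bigr).
\]
As $c_1<c_2$, the sequence $(N_k)$ is bounded.
\end{proof}

For $k\ge1$, define the correction $u_k$ and the corrected iterate $z_k$ by
\begin{equation}\label{eq:z}
  u_k:=\frac{\alpha d_k+e_k-\delta e_{k-1}}{1+\alpha},\qquad z_k:=x_k-u_k .
\end{equation}

\begin{lemma}\label{lem:key}
For all $k\ge1$ and $p\in S$, we have
\begin{equation}\label{eq:incl}
  (1+\alpha)(z_k-z_{k+1})\in\lambda_k(A+B)(x_{k+1})
\end{equation}
and
\begin{equation}\label{eq:key}
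  \|z_{k+1}-p\|^2+\tfrac12\|d_{k+1}\|^2
  \le\|z_k-p\|^2+\|u_k\|^2+\|u_{k+1}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write out the resolvent in \eqref{eq:iter} and add $\lambda_kBx_{k+1}$ to both
sides. This gives
\[
  (1-\alpha)x_k+\alpha x_{k-1}-x_{k+1}+e_{k+1}-(1+\delta)e_k+\delta e_{k-1}
  \in\lambda_k(A+B)(x_{k+1}),
\]
which is \eqref{eq:incl}, because
$(1+\alpha)z_k=x_k+\alpha x_{k-1}-e_k+\delta e_{k-1}$. Since $A+B$ is monotone
and $0\in(A+B)(p)$, it follows that
\begin{equation}\label{eq:four}
\begin{aligned}
  0&\le2\langle z_k-z_{k+1},x_{k+1}-p\rangle\\
   &=\|z_k-p\|^2-\|z_{k+1}-p\|^2+\|x_{k+1}-z_{k+1}\|^2-\|x_{k+1}-z_k\|^2 .
\end{aligned}
\end{equation}
Here $x_{k+1}-z_{k+1}=u_{k+1}$. Moreover, $d_{k+1}=(x_{k+1}-z_k)-u_k$, so
$\tfrac12\|d_{k+1}\|^2\le\|x_{k+1}-z_k\|^2+\|u_k\|^2$. Adding this to
\eqref{eq:four} yields \eqref{eq:key}.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.3]{SVY}}]\label{thm:main}
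Suppose that $A:\HH\rightrightarrows\HH$ is maximally monotone, $B:\HH\to\HH$ is
monotone and $L$-Lipschitz, and \eqref{main} has a solution. Then every sequence
$(x_k)$ produced by Algorithm~\ref{alg} converges weakly to a solution of
\eqref{main}.
\end{theorem}

\begin{proof}
We compare the two quantities
\[
  D_n:=\Bigl(\sum_{k=0}^n\|d_k\|^2\Bigr)^{1/2},\qquad
  U_n:=\Bigl(\sum_{k=1}^n\|u_k\|^2\Bigr)^{1/2}.
\]
Below, $C_1,C_2,C_3\ge0$ are constants independent of $n$. Summing
\eqref{eq:key} over $k=1,\dots,n-1$, for one fixed $p\in S$, gives
$D_n^2\le4U_n^2+C_1^2$. Hence
\begin{equation}\label{eq:DU}
  D_n\le2U_n+C_1 .
\end{equation}
By Lemma~\ref{lem:step}, $\bigl(\sum_{k=0}^n\|e_k\|^2\bigr)^{1/2}\le c_2D_n+C_2$.
The triangle inequality in $\HH^n$, applied to \eqref{eq:z}, therefore gives
\begin{equation}\label{eq:UD}
  U_n\le qD_n+C_3,\qquad q:=\frac{\alpha+(1+|\delta|)c_2}{1+\alpha}.
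\end{equation}
The upper bound on $c_2$ in \eqref{eq:par} says exactly that $2q<1$. By
\eqref{eq:DU} and \eqref{eq:UD}, $(1-2q)D_n\le C_1+2C_3$, so $(D_n)$ and $(U_n)$
are bounded. Thus $\sum_k\|u_k\|^2<\infty$, and $u_k\to0$ and $d_k\to0$ in norm.

It remains to check the hypotheses of Lemma~\ref{lem:weak}. For every $p\in S$,
\eqref{eq:key} bounds the increments of the nonnegative sequence
$(\|z_k-p\|^2)$ from above by a summable sequence, so it converges. As
$x_k-z_k=u_k\to0$, the sequence $(\|x_k-p\|)$ converges too. Finally,
$z_k-z_{k+1}=u_{k+1}-u_k-d_{k+1}\to0$ and $\inf_k\lambda_k>0$. Hence the vectors
$v_{k+1}:=(1+\alpha)(z_k-z_{k+1})/\lambda_k$ tend to zero in norm, and they lie
in $(A+B)(x_{k+1})$ by \eqref{eq:incl}. Lemma~\ref{lem:weak} now applies.
\end{proof}

\begin{remark}[Related ideas]
The inclusion \eqref{eq:incl} has the form of a hybrid proximal extragradient
step of Solodov and Svaiter \cite{SS}. Their error criterion would require
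$\|u_{k+1}\|\le\sigma\|x_{k+1}-z_k\|$ at every step, with $\sigma<1$. The
analysis in \cite{MBG} uses instead $\|u_k\|\le L_{k-1}\|d_k\|$ at every step,
with constants $L_k<1$, together with a Young inequality weighted by $L_{k-1}$
and the Lyapunov function $\|z_k-p\|^2+L_{k-1}(1-L_{k-1})\|d_k\|^2$. The summed
bound \eqref{eq:UD} replaces these devices. It handles the delayed term
$e_{k-1}$ and the finitely many resets with no further work. Closing a pair of
estimates such as \eqref{eq:DU} and \eqref{eq:UD} is the small-gain argument of
control theory \cite{Zames}. Absorbing errors only after summation is also
familiar from optimistic online learning \cite{RS}.
\end{remark}

\begin{remark}[Scope of the proof]
The same argument gives three further statements.
\begin{enumerate}
  \item The rule \eqref{eq:step} enters only through the conclusions of
  Lemma~\ref{lem:step}. A constant step-size satisfies them with
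  $c_2=\lambda L$, so we recover the convergence of \eqref{GFRB} for
  $0<\lambda<\frac{1-\alpha}{2L(1+|\delta|)}$. For $\alpha=\delta=0$, this range
  cannot be enlarged \cite{Shehu}.
  \item Monotonicity of $B$ is used only to ensure that $A+B$ is monotone, and
  may be replaced by that assumption.
  \item Theorem~\ref{thm:main} also holds for $-\frac13<\alpha<0$ if the upper
  bound in \eqref{eq:par} is replaced by $c_2<\frac{1+3\alpha}{2(1+|\delta|)}$.
  One only has to write $|\alpha|$ for $\alpha$ in the numerator of $q$.
\end{enumerate}
For $\delta=0$ and step-sizes bounded in terms of $L$, the last two relaxations
already appear in \cite[Corollary~5.1]{MBG}.
\end{remark}

\section{Conclusion}
We have proved weak convergence of GFRB with non-decreasing step-sizes under the
hypotheses of \cite{SVY}, without constructing a Lyapunov function. The proof
rests on two bounds in $\ell^2$, each valid up to an additive constant. By
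monotonicity, the displacements are at most twice as large as the corrections.
By the step-size rule, the corrections are at most $q$ times as large as the
displacements. The parameter restriction of \cite{SVY} is precisely the
condition $2q<1$ under which these bounds force both sequences to be square
summable.

\end{document}
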